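# A Short Proof of the Recovery Guarantee for Weighted Block $\ell_1$-Minimization Using Off-Support Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tseng, Wu, and Lee proved that weighted block $\ell_1$-minimization stably recovers a block sparse channel from measurements with bounded noise, provided that the sensing matrix meets a weight-dependent block restricted isometry condition. This paper gives a short, self-contained proof of their theorem. We keep the reconstruction error intact on the channel support and, using Maurey's empirical method, replace the rest by an average of randomly drawn blocks. The guarantee then follows from one Cauchy–Schwarz inequality and one variance computation. No ordering of the blocks, tail estimate, or polytope decomposition is needed. Under the original hypotheses, the resulting error constant is no larger than the original one. The upper isometry bound is used only on single blocks, and one argument covers general, three-level, and uniform weights.**

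***Index Terms*—Block sparsity, compressive sensing, Maurey's empirical method, restricted isometry property, weighted minimization.**

## I. INTRODUCTION

### A. Background

Downlink channels in massive multiple-input multiple-output (MIMO) systems are often modeled as block sparse in the angular domain. Tseng, Wu, and Lee [1] estimate such a channel in two stages. They first obtain an approximate support, and then solve a block $\ell_1$-minimization problem with reduced weights on that support. Their main result [1, Theorem 4.3] bounds the reconstruction error under the block restricted isometry property (RIP) of [2].

The proof in [1] follows Friedlander *et al.* [3], whose method goes back to Candès, Romberg, and Tao [4] and is also used in [5]. The off-support error is sorted and cut into groups, after which a head and a tail are estimated separately. A second method, based on the polytope lemma of Cai and Zhang [6], was applied to weighted block recovery by Chen and Ge [7]. It gives refined RIP thresholds through a longer argument.

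Maurey's empirical method [8] offers another way of passing from sparse vectors to general ones. It was used to study restricted eigenvalues by Rudelson and Zhou [9] and by Oliveira [10]. The results closest to our argument are Oliveira's transfer principle [10, Lemma 5.1] and its version by Lecué and Mendelson [11, Lemma 2.7]. The latter authors showed that a lower bound on sparse vectors, together with bounded column norms, ensures unweighted recovery of sufficiently sparse signals.

### B. Paper Contribution

We adapt the sampling argument of [10], [11] by sampling *only outside the true support*. This has the following consequences for block sparse channels with bounded noise.

1. The main theorem of [1] is obtained, over its full parameter range, from a single chain of inequalities. No earlier result on sparse recovery is invoked.
2. The chain proves a stronger statement. The weights may be arbitrary in $[0,1]$, and they enter the sufficient condition and the error bound only through their Euclidean distance from the ideal weights.
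3. The three-level and unweighted guarantees, which have separate derivations in [1], follow by bounding that distance.

Section II fixes the model. Section III explains the idea and compares it with earlier proofs. Section IV states the guarantees, and Section V concludes. The proofs are in the Appendix.

## II. SYSTEM MODEL AND BASIC ASSUMPTIONS

### A. Channel Model

The guarantee concerns one user at a time, so we drop the user index and write

$$\mathbf y=\boldsymbol\Phi\mathbf h+\mathbf n. \tag{2.1}$$

The channel $\mathbf h\in\mathbb C^{MN}$ consists of blocks $\mathbf h(1),\dots,\mathbf h(M)\in\mathbb C^N$. In [1], $\boldsymbol\Phi$ is the Kronecker product of a training matrix and $\mathbf I_N$. Here it may be any complex matrix with $MN$ columns.

A vector is *block $m$-sparse* if at most $m$ of its blocks are nonzero. For $S\subseteq\{1,\dots,M\}$, the vector $\mathbf z_S$ agrees with $\mathbf z$ on the blocks in $S$ and vanishes elsewhere.

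*Assumption I:* The channel is supported on a set $T$ of $s\ge1$ blocks.

*Assumption II:* The noise satisfies $\|\mathbf n\|_2\le\varepsilon$.

### B. Recovery Program

Given weights $w_1,\dots,w_M\in[0,1]$, let $\hat{\mathbf h}$ be any solution of

$$\min_{\mathbf z}\ \|\mathbf z\|_{1,w,B}\triangleq\sum_{j=1}^M w_j\|\mathbf z(j)\|_2\quad\text{s.t.}\quad\|\boldsymbol\Phi\mathbf z-\mathbf y\|_2\le\varepsilon. \tag{2.2}$$

This is problem (P2) of [1]. There the weights are built from a support estimate $\hat T$, with $w_j=1$ for $j\notin\hat T$. How $\hat T$ is produced plays no role in the guarantee.

## III. PROPOSED APPROACH

### A. Sampling the Off-Support Error

The RIP cannot be applied directly to the error $\mathbf e=\hat{\mathbf h}-\mathbf h$, which need not be block sparse. We apply it instead to a random block sparse vector whose mean is $\mathbf e$. This vector is $\mathbf e_T$ plus the average of $k$ rescaled off-support blocks of $\mathbf e$, drawn independently with probabilities proportional to their norms.

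The substitution costs a variance term of order $r^2/k$, where $r$ is the sum of the off-support block norms. Optimality of $\hat{\mathbf h}$ gives $r\le W\|\mathbf e\|_2$, where

$$W\triangleq\Big(\sum_{j\in T}w_j^2+\sum_{j\notin T}(1-w_j)^2\Big)^{1/2}. \tag{3.1}$$

Thus $W$ is the distance from the chosen weights to the ideal ones, which are zero on $T$ and one elsewhere. When $W^2/k$ is small enough, the variance term is absorbed by the lower RIP bound. The randomness belongs to the proof only, and the conclusion is deterministic.

### B. Discussions

1. The sorting proof [1, Appendix B] compares consecutive groups, bounds the tail, bounds the image of the tail, controls the wrongly selected blocks by the head, solves for the head, and recombines the pieces. The single chain (A.3) below replaces all of these steps.
2. The proof in [7] selects the largest blocks, splits the remainder at a threshold, and represents the small part through a polytope lemma. Independent sampling needs none of this. We do not claim the refined RIP thresholds of [6], [7].
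3. Leaving $\mathbf e_T$ unsampled is what preserves the full strength of [1]. In [11, Lemma 2.7] the whole vector is sampled. For $N=1$ and unit weights, that lemma and the usual estimate $\|\mathbf e\|_1\le2\sqrt s\|\mathbf e\|_2$ require $4s(\beta-\lambda)<\lambda(s+k-1)$, in the notation of Theorem 4.2 below. This fails for $k=3s$, $\lambda=0.6$, $\beta=1.4$, although the corresponding constants $\delta_{3s}=\delta_{4s}=0.4$ are admissible in [1].
4. The estimate $r\le W\|\mathbf e\|_2$ condenses the cone inequality of [1], [3]. For a single weight on $\hat T$, the quantity $W$ already occurs in the Gaussian width calculation of Mansour and Saab [12, Theorem 13].

## IV. RIP-BASED PERFORMANCE GUARANTEES

### A. Guarantee for Arbitrary Weights

*Definition 4.1 [2]:* The matrix $\boldsymbol\Phi$ has the block RIP of order $m$ with constant $\delta_m\in[0,1)$ if every block $m$-sparse $\mathbf z$ obeys

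$$(1-\delta_m)\|\mathbf z\|_2^2\le\|\boldsymbol\Phi\mathbf z\|_2^2\le(1+\delta_m)\|\mathbf z\|_2^2. \tag{4.1}$$

Our argument uses the two sides of (4.1) at different orders, so we state them separately.

*Theorem 4.2:* Let Assumptions I and II hold. Suppose that an integer $k\ge1$ and numbers $\lambda,\beta>0$ satisfy

$$\|\boldsymbol\Phi\mathbf z\|_2^2\ge\lambda\|\mathbf z\|_2^2\quad\text{for all block }(s+k)\text{-sparse }\mathbf z, \tag{4.2}$$

$$\|\boldsymbol\Phi\mathbf z\|_2^2\le\beta\|\mathbf z\|_2^2\quad\text{for all block }1\text{-sparse }\mathbf z. \tag{4.3}$$

If $\beta W^2<\lambda k$, then every solution of (2.2) satisfies

$$\|\hat{\mathbf h}-\mathbf h\|_2\le\frac{2\varepsilon}{\sqrt{\lambda-\beta W^2/k}}. \tag{4.4}$$

*Proof:* See Appendix A. ∎

### B. The Guarantees of Tseng, Wu, and Lee

The main theorem of [1] is obtained from Theorem 4.2 by substitution.

*Theorem 4.3 ([1, Theorem 4.3]):* Let Assumptions I and II hold, and let $w_j=1$ outside a support estimate $\hat T$. Put $U=W_1+W_2$, where

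$$W_1=\Big(\sum_{j\in T}w_j^2\Big)^{1/2},\qquad W_2=\Big(\sum_{j\in\hat T\setminus T}(1-w_j)^2\Big)^{1/2}.$$

Let $a>1$ with $as$ an integer. Suppose that $\boldsymbol\Phi$ has the block RIP of order $(a+1)s$ and that

$$(1+\delta_{as})\,U^2<(1-\delta_{(a+1)s})\,as. \tag{4.5}$$

Then every solution of (2.2) satisfies

$$\|\hat{\mathbf h}-\mathbf h\|_2\le\frac{2\,\big(1+U/\sqrt{as}\big)}{\sqrt{1-\delta_{(a+1)s}}-\sqrt{1+\delta_{as}}\;U/\sqrt{as}}\;\varepsilon. \tag{4.6}$$

*Proof:* See Appendix B, which also shows that the factor $1+U/\sqrt{as}$ can be deleted. ∎

Condition (4.5) is the condition $\delta_{as}+(as/U^2)\delta_{(a+1)s}<as/U^2-1$ of [1] with the denominator cleared. The constant in (4.6) is their $C_0$. Their other two error bounds follow in the same way.

*Corollary 4.4 ([1, Theorem 4.4 and (4.11)]):* Theorem 4.3 also holds with the following values of $U$ in (4.5) and (4.6).

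(1) Suppose that $|\hat T|=s$ and $|T\cap\hat T|=\alpha s$. Let the weights equal $w_c$ on a subset $\hat T_c\subseteq\hat T$, $w$ on $\hat T\setminus\hat T_c$, and one elsewhere, with $0\le w_c\le w\le1$. Then one may take

$$U=W_3\triangleq w_c\sqrt s+(1-w_c)\sqrt{2s(1-\alpha)}+(w-w_c)\sqrt{\alpha s}.$$

(2) If all weights equal one, one may take $U=\sqrt s$.

*Proof:* See Appendix C. ∎

*Remarks:*

1. The convention that $w_j=1$ outside $\hat T$ is not repeated in the statement of [1, Theorem 4.3], but it is part of the setting and is invoked at [1, (B.14)]. It cannot be dropped there. If $\hat T=T$ and the weights are sufficiently small on $T$ and zero elsewhere, then (4.5) holds, yet any null vector of $\boldsymbol\Phi$ supported on $T^c$ can be added to a minimizer. Theorem 4.2 needs no such convention, because $W$ accounts for every weight.
2. Suppose that a group $G$ of indexes shares a weight $w$, and that a fraction $\alpha_G$ of $G$ lies in $T$. Its contribution to $W^2$ is $|G|\,[\alpha_Gw^2+(1-\alpha_G)(1-w)^2]$, which is smallest at $w=1-\alpha_G$. This matches the rule found in [12] for one group and Gaussian matrices. The choice optimizes the bound (4.4), and not necessarily the actual error.

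## V. CONCLUSIONS

For a block sparse channel with bounded noise, the recovery guarantee of [1] follows by applying the lower block RIP bound to an unbiased sparse sample of the error and taking expectations. Keeping the on-support error fixed preserves the original sufficient condition. The same argument covers all weights in $[0,1]$ for which $\beta W^2<\lambda k$, and it needs an upper isometry bound only on individual blocks.

## APPENDIX

### A. Proof of Theorem 4.2

Put $\mathbf e=\hat{\mathbf h}-\mathbf h$, $x_j=\|\mathbf e(j)\|_2$, and $r=\sum_{j\notin T}x_j$. Both $\mathbf h$ and $\hat{\mathbf h}$ are feasible, so $\|\boldsymbol\Phi\mathbf e\|_2\le2\varepsilon$. Since $\hat{\mathbf h}$ is optimal and $\mathbf h$ vanishes outside $T$, the triangle inequality gives

$$0\le\|\mathbf h\|_{1,w,B}-\|\mathbf h+\mathbf e\|_{1,w,B}\le\sum_{j\in T}w_jx_j-\sum_{j\notin T}w_jx_j. \tag{A.1}$$

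Adding $r$ and applying the Cauchy–Schwarz inequality, we get

$$r\le\sum_{j\in T}w_jx_j+\sum_{j\notin T}(1-w_j)x_j\le W\|\mathbf e\|_2. \tag{A.2}$$

Let the random vector $\mathbf v$ equal $(r/x_j)\,\mathbf e_{\{j\}}$ with probability $x_j/r$, for each $j\notin T$ with $x_j>0$. If $r=0$, let $\mathbf v=\mathbf 0$. Then $\mathbf v$ is block 1-sparse, $\|\mathbf v\|_2=r$, and $\mathbb E\mathbf v=\mathbf e_{T^c}$. For independent copies $\mathbf v_1,\dots,\mathbf v_k$ of $\mathbf v$, the vector

$$\mathbf z=\mathbf e_T+\frac{\mathbf v_1+\dots+\mathbf v_k}{k}$$

is block $(s+k)$-sparse and has mean $\mathbf e$.

Recall that the variance $\operatorname{Var}(\mathbf u)=\mathbb E\|\mathbf u\|_2^2-\|\mathbb E\mathbf u\|_2^2$ is nonnegative and adds over independent summands. Therefore

$$\begin{aligned}
\lambda\|\mathbf e\|_2^2\le\lambda\,\mathbb E\|\mathbf z\|_2^2
&\overset{(a)}{\le}\mathbb E\|\boldsymbol\Phi\mathbf z\|_2^2
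=\|\boldsymbol\Phi\mathbf e\|_2^2+\frac{\operatorname{Var}(\boldsymbol\Phi\mathbf v)}{k}\\
&\overset{(b)}{\le}4\varepsilon^2+\frac{\beta r^2}{k}
\overset{(c)}{\le}4\varepsilon^2+\frac{\beta W^2}{k}\|\mathbf e\|_2^2.
\end{aligned} \tag{A.3}$$

Here (a) is (4.2), (b) uses $\operatorname{Var}(\boldsymbol\Phi\mathbf v)\le\mathbb E\|\boldsymbol\Phi\mathbf v\|_2^2$ and (4.3), and (c) is (A.2). Moving the last term to the left proves (4.4). ∎

### B. Proof of Theorem 4.3

Since $w_j=1$ outside $\hat T$, we have $W=(W_1^2+W_2^2)^{1/2}\le U$. By (4.1), the bounds (4.2) and (4.3) hold with $k=as$, $\lambda=1-\delta_{(a+1)s}$, and $\beta=1+\delta_{as}$.

Put $p=\sqrt\lambda$ and $q=U\sqrt{\beta/k}$. Condition (4.5) says that $q<p$, so

$$\lambda-\beta W^2/k\ \ge\ p^2-q^2\ \ge\ (p-q)^2>0.$$

Theorem 4.2 now gives $\|\hat{\mathbf h}-\mathbf h\|_2\le2\varepsilon/(p-q)$. This is (4.6) without the factor $1+U/\sqrt{as}\ge1$. ∎

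### C. Proof of Corollary 4.4

Appendix B uses the definition of $U$ only through $W\le U$. In case (2), $W=\sqrt s$.

In case (1), define $\mathbf d\in\mathbb R^M$ by $d_j=w_j$ on $T$ and $d_j=1-w_j$ elsewhere, so that $W=\|\mathbf d\|_2$. Write $\mathbf 1_S$ for the indicator vector of $S$ and $\triangle$ for symmetric difference. Entrywise,

$$\mathbf 0\le\mathbf d\le w_c\mathbf 1_T+(1-w_c)\mathbf 1_{T\triangle\hat T}+(w-w_c)\mathbf 1_{T\cap\hat T},$$

because the right side equals $w$ on $T\cap\hat T$, one on $T\setminus\hat T$, and $1-w_c$ on $\hat T\setminus T$, while $\mathbf d$ vanishes outside $T\cup\hat T$. The sets $T$, $T\triangle\hat T$, and $T\cap\hat T$ have $s$, $2s(1-\alpha)$, and $\alpha s$ elements. The triangle inequality therefore gives $W\le W_3$. ∎
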